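\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\st}[1]{\lVert #1\rVert_{\otimes}}
\newcommand{\tp}{^{\intercal}}

\begin{document}
\begin{frontmatter}
\title{The communication cost of recursive matrix multiplication schemes
over all bases and straight-line programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
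A recursive bilinear scheme prescribes which products are formed. It does not
prescribe how the linear combinations are evaluated, and common
sub-expressions, alternative bases and sparse decompositions all exploit this
freedom. We determine how much data movement the freedom can save. For every
real scheme, we give the exact exponent of the least communication cost over
all implementations that use arbitrary linear programs and form each product
once. The exponent is a rate--distortion function of the three matroids of the
scheme. It is approached by a new implementation, which gives each block of
products its own basis and can be polynomially cheaper than the usual
recursion. For Strassen's scheme and all its variants we obtain a bound that is
tight up to a constant factor and assumes nothing on the structure of the
program: any straight-line program that forms the \(n^{\log_2 7}\) products,
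with or without recomputation, moves
\(\Omega\bigl((n/\sqrt M)^{\log_2 7}M\bigr)\) words through a fast memory of
size \(M\le n^2/4\). Finally, we bound the first-order Euclidean error of an
algorithm in an alternative basis by a maximum of growth factors, where earlier
work has a product. As a result, our implementations keep the growth factor of
their scheme.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
A fast matrix multiplication algorithm is designed in two steps. One first
chooses a small bilinear scheme, whose recursive application fixes the
products. One then chooses an implementation, that is, programs that compute
the operands of these products and combine the results.

In this paper we find, for every scheme, the exponent of the least data
movement that the second step can achieve when each product is formed once.

Our starting point is the strategy of Dumas, Pernet and
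Sedoglavic~\cite{DPS}. They move a scheme along its isotropy orbit to reduce
its growth factor, search for short straight-line programs, and apply a change
of basis as in~\cite{KS}. Rectangular changes of basis are also in
use~\cite{BS,DPS48}. These transformations reshape the computation graph, and
they may be applied across several recursion levels at once. However, none of
them alters the linear dependencies among the rows of the three matrices of the
scheme. We show that these dependencies alone determine the optimal
communication exponent.

Hong and Kung~\cite{HK} proved that the classical algorithm moves
\(\Omega(n^3/\sqrt M)\) words between a slow memory and a fast memory of size
\(M\). Irony, Toledo and Tiskin~\cite{ITT} derived this from the
Loomis--Whitney inequality. For Strassen's algorithm~\cite{Strassen69},
Ballard, Demmel, Holtz and Schwartz~\cite{BDHS} obtained the tight bound
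\begin{equation}\label{eq:bdhs}
\Omega\bigl(n^{\log_2 7}/M^{\log_4 7-1}\bigr)
\end{equation}
from the expansion of its computation graph. Scott, Holtz and
Schwartz~\cite{SHS} treated a wide class of other schemes. Bilardi and De
Stefani~\cite{BD} allowed recomputation, and Nissim and Schwartz~\cite{NS}
extended this to the other algorithms with a \(2\times2\) base case, including
those in an alternative basis. These results on fast algorithms rely on the
level-by-level structure of the graph.

To cover arbitrary programs for the linear combinations, Solomonik, Demmel and
Hoefler~\cite{SDH} replaced graph expansion by the ranks of sets of products.
Ju, Zhang and Solomonik~\cite{JZS}, in the work closest to ours, bounded these
ranks for Kronecker products. For Strassen's scheme they obtain
\(\Omega(n^{\log_2 7}/M^{\log_2 3-1})\), which to our knowledge is the best
bound known for arbitrary linear programs. It is smaller than~\eqref{eq:bdhs}
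by a factor of about \(M^{0.18}\), and so leaves room for a polynomially better
implementation.

\paragraph{Contributions}
\begin{itemize}
\item We determine the communication exponent of every real bilinear scheme,
minimized over all linear programs and schedules that form each product once
(Theorem~\ref{thm:main}). For square schemes, one entropy inequality on the
base scheme decides whether the usual recursion has the optimal exponent
(Corollary~\ref{cor:criterion}). It sometimes does not.
\item We prove~\eqref{eq:bdhs} for every straight-line program in which the
products of Strassen's scheme occur (Theorem~\ref{thm:strassen}). The program
may be nonlinear, may recompute values, and may use a different variant of the
scheme at each recursive call. The proof rests on a sharp Loomis--Whitney
inequality for this scheme.
\item We bound the first-order Euclidean error of alternative basis algorithms
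by a maximum of growth factors (Theorem~\ref{thm:error}). The bound
of~\cite{DPS} multiplies the contributions, and its authors could not reproduce
the claim of~\cite{STVW} that a change of basis preserves the growth factor. We
show that a well-conditioned basis, such as theirs, preserves the Euclidean
growth factor, and that an ill-conditioned one need not. The same theorem shows
that our implementations preserve it.
\end{itemize}

\paragraph{Paper organization}
Section~\ref{sec:model} describes schemes and their implementations.
Section~\ref{sec:rank} estimates the ranks of sets of products.
Section~\ref{sec:strassen} treats the orbit of Strassen's scheme.
Section~\ref{sec:algo} analyzes the error of a change of basis, constructs the
optimal implementations and completes the general theorem. Logarithms are in
base~\(2\).

\section{Schemes and their implementations}\label{sec:model}
\paragraph{Illustrating example}
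We number the seven products of Strassen's scheme as follows.
\begin{equation}\label{eq:strassen}
\begin{array}{cll}
\toprule
i&\text{left operand}&\text{right operand}\\
\midrule
0&a_{11}+a_{22}&b_{11}+b_{22}\\
1&a_{11}&b_{12}-b_{22}\\
2&a_{22}&b_{21}-b_{11}\\
3&a_{12}-a_{22}&b_{21}+b_{22}\\
4&a_{11}+a_{12}&b_{22}\\
5&a_{21}+a_{22}&b_{11}\\
6&a_{21}-a_{11}&b_{11}+b_{12}\\
\bottomrule
\end{array}
\end{equation}
The left operands of products \(0,1,2\) span only two dimensions. After
\(\ell\) levels there are thus \(3^\ell\) products whose left operands can be
rebuilt from \(2^\ell\) words. An argument that considers one matrix at a time
meets the exponent \(\log 3\) for this reason. The right operands of these
three products are independent, however, and we shall exploit this.

\subsection{Matrix representation of a scheme}
A \emph{scheme} \([L;R;P]\) consists of three real matrices with \(r\) rows
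each. It represents the bilinear map
\begin{equation}
\beta(u,v)=\sum_{i=1}^r (L_iu)(R_iv)\,P_i\tp ,
\end{equation}
where \(X_i\) is the \(i\)th row of \(X\). Our \(P\) is the transpose of the
one in~\cite{DPS}. We assume throughout that no row is zero and that the three
matrices have full column rank. The latter is automatic for matrix
multiplication. We write \(d\) for the largest of their numbers of columns. The
\emph{growth factor} minimized in~\cite{DPS} is
\begin{equation}
\gamma_2=\sum_{i=1}^r\|L_i\|\,\|R_i\|\,\|P_i\| .
\end{equation}
Here \(\|\cdot\|\) is the Euclidean norm of a vector, or the induced norm of a
matrix or trilinear form.

The \(\ell\)-fold recursion is the scheme
\([L^{\otimes\ell};R^{\otimes\ell};P^{\otimes\ell}]\). Its products are indexed
by words \(I\in[r]^\ell\), and its rows are
\(X_I=X_{I_1}\otimes\dots\otimes X_{I_\ell}\). For a set \(S\) of words, put
\[
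\rk_X S=\dim\operatorname{span}\{X_I: I\in S\},\qquad X\in\{L,R,P\}.
\]
An isotropy, like any change of basis, multiplies each matrix on the right by
an invertible matrix. It therefore preserves these ranks, as does a rescaling
of the rows.

\subsection{Programs and data movement}
The machine has an unbounded slow memory and a fast memory of \(M\) words. An
operation takes its operands from fast memory and leaves its result there.
Inputs start, and outputs end, in slow memory. The \emph{communication cost} is
the number of words read and written.

\begin{definition}
An \emph{arithmetic program} is any straight-line program over
\(+,-,\times,/\) with real constants. A \emph{linear implementation} of the
\(\ell\)-fold recursion consists of arbitrary linear straight-line programs for
\(L^{\otimes\ell}\), \(R^{\otimes\ell}\) and \((P\tp)^{\otimes\ell}\), together
with the \(r^\ell\) multiplications, each performed once. Its instructions may
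be executed in any valid order. We denote by \(Q(\ell,M)\) the least
communication cost of a linear implementation.
\end{definition}

The linear programs have unrestricted length, and may in particular compute the
same value many times. The next lemma is the partition argument of~\cite{HK},
in the rank form of~\cite{SDH}.

\begin{lemma}\label{lem:segments}
Suppose that an arithmetic program of communication cost \(Q\) computes every
product of a scheme at least once, up to a nonzero constant factor. Then the
products can be covered by at most \(Q/M+1\) sets \(S\) with \(\rk_LS\le2M\)
and \(\rk_RS\le2M\). For a linear implementation, we can also require
\(\rk_PS\le2M\).
\end{lemma}
\begin{proof}
Cut the execution after every \(M\) transfers, and let \(S\) be the set of
products computed in one segment. They are rational functions of at most \(2M\)
values: those in fast memory when the segment starts and those read during it.
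Their Jacobian matrix with respect to \(u\) thus has rank at most \(2M\) at a
generic point. Its rows are nonzero multiples of the \(L_I\), \(I\in S\). Hence
\(\rk_LS\le2M\), and similarly \(\rk_RS\le2M\).

For a linear implementation, consider the program for
\((P\tp)^{\otimes\ell}\). Set its inputs outside \(S\) to zero and regard those
in \(S\) as independent variables. All its values before the segment vanish.
The outputs are therefore linear functions of the at most \(2M\) values written
during the segment or in fast memory at its end. This gives \(\rk_PS\le2M\).
\end{proof}

\section{Bounds on the ranks of sets of products}\label{sec:rank}
\subsection{The entropy attached to a matrix}
Let \(X\) be one of \(L,R,P\).

\begin{definition}
For \(x,p\in\RR_{\ge0}^r\), with the convention \(0\log(1/0)=0\), let
\begin{align}
\|x\|_X&=\max\Bigl\{\sum_{j\in J}x_j:\ (X_j)_{j\in J}
\text{ is linearly independent}\Bigr\},\\
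H_X(p)&=\inf\Bigl\{\sum_i p_i\log\frac1{x_i}:\ x\ge0,\ \|x\|_X\le1\Bigr\}.
\end{align}
\end{definition}

For a probability vector \(p\), this is the entropy of a convex corner in the
sense of Csisz\'ar, K\"orner, Lov\'asz, Marton and Simonyi~\cite{CKLMS}. It
equals the Shannon entropy \(H(p)\) when the rows are independent. It vanishes
on point masses and is at most \(\log d\), as \(x=(1/d,\dots,1/d)\) shows.
Since \(\|x\|_X\le1\) forces \(x_i\le1\), the function \(H_X\) is nondecreasing
in each coordinate. It is also homogeneous of degree one.

We recall the greedy algorithm~\cite{Edmonds}. Scan the rows by decreasing
weight \(x_i\), and keep those that are independent of the preceding ones. The
resulting basis \(J\) satisfies
\begin{equation}\label{eq:greedy}
\sum_{j\in J}x_j=\|x\|_X=\int_0^\infty \rk_X\{i:x_i>t\}\,dt .
\end{equation}
Moreover, each row \(X_i\) is a combination of rows \(X_j\) with \(j\in J\) and
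\(x_j\ge x_i\).

The next two lemmas bound ranks from below and from above by the same entropy.
For a random word \(I\), we write \(H_X(I_k\mid I_{<k})\) for the expectation
of \(H_X\) at the conditional law of \(I_k\) given the preceding letters.

\begin{lemma}\label{lem:chain}
For any subspaces \(W_1,\dots,W_r\) of a vector space,
\begin{equation}\label{eq:slices}
\dim\sum_i X_i\otimes W_i\ \ge\ \bigl\|(\dim W_i)_i\bigr\|_X .
\end{equation}
Consequently, every random word \(I\) with values in \(S\subseteq[r]^\ell\)
satisfies
\[
\sum_{k=1}^\ell H_X(I_k\mid I_{<k})\le\log\rk_XS .
\]
\end{lemma}
\begin{proof}
Over an independent set of rows the sum in~\eqref{eq:slices} is direct, which
proves that inequality. Now let \(S_i=\{I':iI'\in S\}\) and \(x_i=\rk_XS_i\),
the empty word having rank one. Let \(p\) be the law of \(I_1\). Using
\(x/\|x\|_X\) in the definition of \(H_X\) gives
\[
H_X(p)+\sum_ip_i\log\rk_XS_i\le\log\|x\|_X\le\log\rk_XS .
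\]
The claim follows by induction on \(\ell\), applied conditionally on \(I_1\).
\end{proof}

For \(\nu\in\mathbb N^r\), let \(T(\nu)\) be the set of words in which each
letter \(i\) occurs exactly \(\nu_i\) times. The count of monomials below is of
the kind used for Strassen's support functionals~\cite{Strassen91}.

\begin{lemma}\label{lem:types}
We have \(\rk_XT(\nu)\le2^{H_X(\nu)}\).
\end{lemma}
\begin{proof}
Take \(x\) with \(\|x\|_X\le1\) and \(\xi=\prod_ix_i^{\nu_i}>0\), and let \(J\)
be its greedy basis. Give a word the product of the weights of its letters.
Expanding each factor in the basis shows that, for \(I\in T(\nu)\), the row
\(X_I\) is a combination of rows indexed by words over \(J\) of weight at least
\(\xi\). By~\eqref{eq:greedy}, all words over \(J\) of this length have total
weight at most one. So at most \(1/\xi\) of them are involved. It remains to
optimize over \(x\).
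\end{proof}

\subsection{Covering the products by blocks of small rank}
Let \(N(\ell,m)\) be the least number of sets \(S\) that cover \([r]^\ell\) and
satisfy \(\rk_XS\le m\) for \(X=L,R,P\).

\begin{definition}\label{def:rho}
For \(\mu\ge0\) and a probability vector \(q\) on \([r]\), let
\begin{equation}
\rho_q(\mu)=\inf\bigl\{H(q)-\EE H(\mathbf p):\ \EE\mathbf p=q,\ \
\EE H_X(\mathbf p)\le\mu\ \text{ for }X=L,R,P\bigr\},
\end{equation}
where \(\mathbf p\) ranges over random probability vectors taking finitely many
values. Let \(\rho(\mu)=\sup_q\rho_q(\mu)\).
\end{definition}

A random point mass of mean \(q\) is always admissible, so
\(0\le\rho\le\log r\). Mixing two admissible choices shows that each \(\rho_q\)
is convex. Hence \(\rho\) is convex, nonincreasing, and continuous on
\((0,\infty)\). By Carath\'eodory's theorem, it suffices to let \(\mathbf p\)
take \(r+4\) values. Thus \(\rho\) is the value of a finite-dimensional
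optimization problem on the base scheme.

Given Lemmas~\ref{lem:chain} and~\ref{lem:types}, the next proof follows the
converse and the type covering argument of rate--distortion
theory~\cite{Berger}.

\begin{proposition}\label{prop:cover}
There is a constant \(C\), depending only on \(r\), such that for all
\(\ell\ge2\) and \(\mu\ge0\),
\[
2^{\ell\rho(\mu)}\le N(\ell,2^{\mu\ell})\le\ell^{C}\,2^{\ell\rho(\mu)} .
\]
Moreover, \(\rho(\mu)\ge\log d-\mu\).
\end{proposition}
\begin{proof}
Take an optimal cover, and shrink it to a partition into \(N\) blocks. Let
\(I\) have independent letters of law \(q\), and let \(W\) be the block
containing \(I\). Let \(K\) be uniform on \([\ell]\) and independent of \(I\).
Let \(\mathbf p\) be the conditional law of \(I_K\) given \((K,W,I_{<K})\).
Then \(\EE\mathbf p=q\). Lemma~\ref{lem:chain}, applied in each block, gives
\(\EE H_X(\mathbf p)\le\mu\). Finally,
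\[
\log N\ge H(W)=H(I)-H(I\mid W)
=\ell\bigl(H(q)-\EE H(\mathbf p)\bigr)\ge\ell\rho_q(\mu).
\]
As \(q\) is arbitrary, this is the lower bound.

For the upper bound, we cover separately each of the at most \((\ell+1)^r\)
sets \(T=T(\ell q)\) with \(\ell q\) integral. Choose an admissible
\(\mathbf p\) within \(1/\ell\) of the infimum \(\rho_q(\mu)\), taking the
values \(p_w\) with probabilities \(\pi_w\), for \(1\le w\le r+4\). Let
\(\nu_w=\lfloor\ell\pi_wp_w\rfloor\), coordinatewise. Define
\[
S=T(\nu_1)\times\dots\times T(\nu_{r+4})\times\{I_0\}\subseteq T ,
\]
where the fixed word \(I_0\) supplies the letters lost in rounding. Rank is
multiplicative on Cartesian products. Lemma~\ref{lem:types} and the
monotonicity of \(H_X\) then give
\[
\log\rk_XS\le\sum_wH_X(\nu_w)\le\ell\sum_w\pi_wH_X(p_w)\le\mu\ell .
\]
Stirling's formula gives \(|S|\ge\ell^{-O(1)}2^{\ell\,\EE H(\mathbf p)}\),
while \(|T|\le2^{\ell H(q)}\). Therefore
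\(|T|/|S|\le\ell^{O(1)}2^{\ell\rho(\mu)}\).

Permutations of the \(\ell\) positions preserve ranks and act transitively on
\(T\). A random image of \(S\) thus contains a given word of \(T\) with
probability \(|S|/|T|\). By the union bound, some
\(\lceil(1+\ln|T|)\,|T|/|S|\rceil\) images cover \(T\). This proves the upper
bound.

Lastly, ranks are subadditive, so
\(2^{\mu\ell}N(\ell,2^{\mu\ell})\ge d^\ell\). Letting \(\ell\to\infty\) in the
upper bound gives \(\rho(\mu)\ge\log d-\mu\).
\end{proof}

\section{Communication along the orbit of Strassen's scheme}\label{sec:strassen}
By de Groote's theorem~\cite{deGroote}, every scheme with seven products for
\(2\times2\) matrices is obtained from Strassen's by an isotropy, a rescaling
and a renumbering. All these variants therefore have the dependencies
of~\eqref{eq:strassen}. In this section we put
\[
\theta=\log_{16}7=0.7018\ldots
\]

\subsection{An inequality for one level}
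In~\eqref{eq:strassen}, the following triples have rank two, and any two of
their rows are independent:
\[
\{0,1,2\},\{0,3,4\},\{0,5,6\}\ \text{ for }L,\qquad
\{0,2,3\},\{0,4,5\},\{0,6,1\}\ \text{ for }R .
\]
We call them the \emph{lines} of the matrix. Modulo row \(0\), the three lines
of a matrix give three independent directions. A \emph{cell} of rank \(a\) is a
singleton if \(a=1\), and a union of \(a-1\) lines if \(a=2,3,4\). It has
\(2a-1\) elements.

Every set \(F\) of rows is contained in a union of cells whose ranks add up to
the rank of \(F\). Indeed, if \(F\) contains neither \(0\) nor two elements of
one line, then \(F\) is independent and we take its singletons. Otherwise the
span of \(F\) contains row \(0\), and we take the single cell made of \(0\) and
the lines that meet \(F\setminus\{0\}\).

\begin{lemma}\label{lem:onelevel}
For all \(x,y\in\RR_{\ge0}^7\),
\[
\sum_{i=0}^6(x_iy_i)^\theta\le\bigl(\|x\|_L\,\|y\|_R\bigr)^\theta .
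\]
\end{lemma}
\begin{proof}
We may assume \(\|x\|_L=\|y\|_R=1\). Apply the observation above to the level
sets of \(x\), and use~\eqref{eq:greedy}. This bounds \(x\) coordinatewise by a
convex combination of the vectors \(\mathbf 1_F/\rk_LF\), where \(F\) is a cell
of \(L\). The same holds for \(y\) and \(R\). It therefore suffices to prove
\(\sum_i(x_iy_i)^\theta\le1\) when \(x\) and \(y\) are such combinations.

Let \(\alpha_a\) and \(\alpha'_a\) be the total weights of the cells of rank
\(a\) in \(x\) and in \(y\). Put \(m(\alpha)=\sum_a\alpha_a/a\in[1/4,1]\). Then
\(\sum_ix_i=2-m(\alpha)\) and \(\sum_iy_i=2-m(\alpha')\). A cell of \(L\) of
rank \(a\) meets a cell of \(R\) of rank \(b\) in at most \(2\min(a,b)-1\)
elements. If \(a=b\in\{2,3\}\), the two cells are distinct, and the bound
improves by one. Hence
\[
\sum_ix_iy_i\le\alpha\tp G\alpha',\qquad
G=\begin{bmatrix}
1&1/2&1/3&1/4\\
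1/2&1/2&1/2&3/8\\
1/3&1/2&4/9&5/12\\
1/4&3/8&5/12&7/16
\end{bmatrix}.
\]
The inequalities of H\"older and Cauchy--Schwarz give
\begin{align*}
\sum_i(x_iy_i)^\theta
&\le\Bigl(\sum_i\sqrt{x_iy_i}\Bigr)^{2-2\theta}
\Bigl(\sum_ix_iy_i\Bigr)^{2\theta-1}\\
&\le\bigl((2-m(\alpha))(2-m(\alpha'))\bigr)^{1-\theta}
(\alpha\tp G\alpha')^{2\theta-1}.
\end{align*}
So it is enough to prove
\(\alpha\tp G\alpha'\le\psi(m(\alpha))\,\psi(m(\alpha'))\), where
\[
\psi(m)=(2-m)^{-\kappa},\qquad
\kappa=\frac{1-\theta}{2\theta-1}=\frac{\log(16/7)}{2\log(7/4)}=0.7386\ldots
\]

Put \(c=\psi(1/4)=\sqrt7/4\). Let \(\lambda\) be the piecewise affine function
with values \(c\), \(1.21c\) and \(1\) at \(1/4\), \(3/4\) and \(1\). Note that
\(0.8<1.21c<0.81\). The function \(\psi\) is convex. Its tangent at \(1/4\) has
slope \(4\kappa c/7>0.42c\), and its tangent at \(1\) has the value
\(1-\kappa/4>0.81\) at \(3/4\). Hence \(\lambda\le\psi\), and it remains to
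prove
\begin{equation}\label{eq:vertices}
\alpha\tp G\alpha'\le\lambda(m(\alpha))\,\lambda(m(\alpha')).
\end{equation}

The hyperplane \(m=3/4\) cuts the simplex into two polytopes. On each product
of these polytopes, both sides of~\eqref{eq:vertices} are affine in \(\alpha\)
and in \(\alpha'\) separately. We need only check the vertices. They are the
unit vectors \(e_1,\dots,e_4\), where \(\lambda\circ m\) equals \(1\),
\(1.105c\), \(1.035c\) and \(c\), and the points
\[
w_2=\tfrac12(e_1+e_2),\qquad w_3=\tfrac18(5e_1+3e_3),\qquad
w_4=\tfrac13(2e_1+e_4),
\]
where it exceeds \(0.8\).

For two unit vectors, the first row of \(G\) is immediate since \(c>1/2\). The
other entries satisfy \(G_{a4}\le7/16=c^2\) and
\[
G_{22}=G_{23}=\tfrac12<1.105\cdot1.035\,c^2=0.5003\ldots,\qquad
G_{33}=\tfrac49<1.035^2c^2 .
\]
For the remaining pairs, each \(Gw_j\) is at most \((3/4,1/2,5/12,5/16)\tp\)
coordinatewise. It follows that \(e_1\tp Gw_j<0.8\), that
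\(e_a\tp Gw_j\le1/2<0.8c\) for \(a\ge2\), and that
\(w_i\tp Gw_j\le5/8<0.8^2\). This proves~\eqref{eq:vertices}.
\end{proof}

\subsection{A lower bound for all arithmetic programs}
\begin{theorem}\label{thm:strassen}
Let \(n=2^\ell\). Consider the \(7^\ell\) products of a recursion for
\(n\times n\) matrices that uses an arbitrary real \(2\times2\) scheme with
seven products at each call.
\begin{enumerate}
\item Every set \(S\) of products satisfies
\begin{equation}\label{eq:lw}
|S|\le(\rk_LS\cdot\rk_RS)^{\log_{16}7}.
\end{equation}
\item Every arithmetic program that computes each product at least once, up to
a nonzero constant factor, has communication cost at least
\[
M\Bigl(\bigl(n/\sqrt{2M}\bigr)^{\log7}-1\Bigr).
\]
\item Suppose that such a program runs on \(\Pi\) processors with private
memories. Then, for some processor, the words that it holds initially and those
that it receives number at least \(n^2/\Pi^{2/\log7}\).
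\end{enumerate}
\end{theorem}
\begin{proof}
We prove~\eqref{eq:lw} by induction, the case \(\ell=0\) being trivial. Let
\(S_i\) be the part of \(S\) in the \(i\)th call. Let \(x_i\) and \(y_i\) be
its two ranks within that call. By~\eqref{eq:slices}, \(\rk_LS\ge\|x\|_L\) and
\(\rk_RS\ge\|y\|_R\). The induction hypothesis and Lemma~\ref{lem:onelevel}
give
\[
|S|=\sum_i|S_i|\le\sum_i(x_iy_i)^\theta\le(\rk_LS\cdot\rk_RS)^\theta .
\]
Each set of Lemma~\ref{lem:segments} thus has at most \((2M)^{2\theta}\)
elements, which gives the second claim. For the third, some processor computes
a set \(S\) of at least \(7^\ell/\Pi\) products. If it holds or receives \(m\)
words, the Jacobian argument of Lemma~\ref{lem:segments} bounds both ranks of
\(S\) by \(m\). Hence \(m^{2\theta}\ge7^\ell/\Pi\).
\end{proof}

Equality holds in~\eqref{eq:lw} for the products of any single recursive call.
For \(M\le n^2/4\), the second claim is~\eqref{eq:bdhs}, and the depth-first
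recursion attains it up to a constant factor~\cite{BDHS}. So no choice of
variant, straight-line program or basis saves more than a constant factor in
communication for this scheme.

\section{Optimal implementations of an arbitrary scheme}\label{sec:algo}
To attain the lower bound in general, we use changes of basis. We first
determine what they cost in accuracy.

\subsection{Forward error of a change of basis}
Suppose that \(L=L'\Phi\), \(R=R'\Psi\) and \(P=P'\Xi\), where the factors may
be rectangular. The \emph{factored algorithm} with \(t\) levels applies
\(\Phi^{\otimes t}\) and \(\Psi^{\otimes t}\), one axis at a time. It then runs
the recursion for \([L';R';P']\), and finally applies
\((\Xi\tp)^{\otimes t}\), one axis at a time. Each of the six constant matrices
is applied by a fixed linear program. We use the standard model of
floating-point arithmetic, with unit roundoff \(\varepsilon\)~\cite{Higham}.

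For a trilinear form \(\tau\), let
\(\st\tau=\sup_{\sigma\neq0}\|\tau\otimes\sigma\|/\|\sigma\|\), where
\(\sigma\) ranges over all trilinear forms. This is a norm. For a form of rank
one, it is the product of the norms of the three factors. Composing one
argument with a matrix \(F\) multiplies it by at most \(\|F\|\). In particular,
the form \(\tau(u,v,w)=w\tp\beta(u,v)\) satisfies \(\st\tau\le\gamma_2\). For
matrix multiplication we even have \(\st\tau\le1\), because for vectors
\(A_{ij},B_{jk},C_{ik}\),
\begin{equation}\label{eq:mmnorm}
\sum_{i,j,k}|\sigma(A_{ij},B_{jk},C_{ik})|
\le\|\sigma\|\sum_{i,j,k}\|A_{ij}\|\|B_{jk}\|\|C_{ik}\|
\le\|\sigma\|\,\|A\|_F\|B\|_F\|C\|_F .
\end{equation}

\begin{definition}
Partition the rows of \(\Phi\) into groups \(\Phi_b\), and let \(L'_{i,b}\) be
the corresponding part of \(L'_i\). Put
\[
\tau_b(z,v,w)=\sum_i(L'_{i,b}z)(R_iv)(P_iw),\qquad
\gamma_\Phi=\sum_b\|\Phi_b\|\,\st{\tau_b}.
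\]
Define \(\gamma_\Psi\) and \(\gamma_\Xi\) in the same way for the other two
arguments.
\end{definition}

\begin{theorem}\label{thm:error}
For any such partitions, let
\(\Gamma=\max(\gamma_2,\gamma_\Phi,\gamma_\Psi,\gamma_\Xi)\). The Euclidean
error of the factored algorithm with \(t\) levels is at most
\[
C\,t\,\Gamma^t\,\|u\|\,\|v\|\,\varepsilon+O(\varepsilon^2),
\]
where \(C\) does not depend on \(t\), \(u\) or \(v\).
\end{theorem}
\begin{proof}
The computation consists of the multiplications and of \(6t\) linear stages. A
stage applies a constant matrix to every fibre of an array along one axis. Once
the rounding errors are fixed, it applies to each fibre a matrix within
\(O(\varepsilon)\) of the exact one. To first order, the effects of the stages
add up. We measure the error against a unit vector \(w\), and assume
\(\|u\|=\|v\|=1\).

The multiplications contribute at most
\(\varepsilon\sum_I|L_Iu|\,|R_Iv|\,|P_Iw|\le\varepsilon\gamma_2^t\). After
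transposition, the output stages act on \(w\) just as the input stages act on
\(u\) and \(v\). It is therefore enough to treat a stage acting on \(u\), say
along axis \(j\).

On each other axis \(a\), the matrix applied so far is some
\(F^a\in\{\mathrm{Id},\Phi,L\}\). In all three cases, the rows of \(F^a\) split
into groups \(F^a_b\) such that
\[
\tau(u,v,w)=\sum_b\tau^a_b(F^a_bu,v,w),\qquad
\sum_b\|F^a_b\|\,\st{\tau^a_b}\le\Gamma .
\]
For the identity take a single group, for \(\Phi\) the given groups, and for
\(L\) the single rows.

Choose a group \(b_a\) on each axis \(a\ne j\). This selects a subarray made of
whole fibres. Its norm before the stage is \(O(\prod_a\|F^a_{b_a}\|)\), so the
stage perturbs it by a vector \(\delta\) of norm
\(O(\varepsilon\prod_a\|F^a_{b_a}\|)\). The effect of \(\delta\) on the result
is the value at \((\delta,v,w)\) of the tensor product of the forms
\(\tau^a_{b_a}\) with one fixed form for axis \(j\). This value is
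\(O(\|\delta\|\prod_a\st{\tau^a_{b_a}})\). Summing over all choices of groups
gives \(O(\varepsilon\Gamma^{t-1})\) for the stage.
\end{proof}

\begin{corollary}\label{cor:alt}
For a matrix multiplication scheme and square invertible \(\Phi,\Psi,\Xi\),
Theorem~\ref{thm:error} holds with
\(\Gamma=\max(\gamma_2,\cond\Phi,\cond\Psi,\cond\Xi)\), where
\(\cond F=\|F\|\,\|F^{-1}\|\).
\end{corollary}
\begin{proof}
Use a single group. Its form is \(\tau(\Phi^{-1}z,v,w)\),
so~\eqref{eq:mmnorm} gives \(\gamma_\Phi\le\cond\Phi\).
\end{proof}

The three \(4\times4\) changes of basis of the accurate algorithm in~\cite{DPS}
have squared Frobenius norm \(6\), and their inverses have squared Frobenius
norm \(16/3\). Their condition numbers are thus at most \(\sqrt{32}\), and
\(\Gamma=\gamma_2<12.07\). The Euclidean growth factor given for this
alternative basis algorithm in~\cite[Table~1]{DPS} is \(115.38\).

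\begin{remark}
Some condition on the basis is necessary. Let \(\Phi\) replace \(a_{12}\) by
\(a_{12}+s\,a_{11}\), where \(s\) is a power of two. Use binary arithmetic with
rounding to nearest, and precision high enough that
\(\eta=s^t\varepsilon/2\le1\). For \(n=2^t\), the inputs \(E_{11}\) and
\(E_{11}+\eta E_{1n}\) have the same computed transform. Indeed, \(\eta\)
affects only the entry \(s^t+\eta\), which is rounded to \(s^t\). Their exact
products with \(E_{n1}\) differ by \(\eta\) in norm. One of the two errors is
thus at least \(s^t\varepsilon/4\), whatever the scheme.
\end{remark}

\subsection{Local alternative bases}
We now give each block of products its own basis.

\begin{theorem}\label{thm:main}
Let \([L;R;P]\) be a real scheme with no zero rows and full column ranks, and
let \(0<\mu<\log d\). The least communication cost of a linear implementation
satisfies
\begin{equation}
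\lim_{\ell\to\infty}\frac1\ell\log Q\bigl(\ell,\lceil2^{\mu\ell}\rceil\bigr)
=\mu+\rho(\mu).
\end{equation}
Moreover, for every \(\eta>0\), there are linear implementations with
communication cost \(O(2^{(\mu+\rho(\mu)+\eta)\ell})\) that use
\(O(\ell r^\ell)\) operations and have Euclidean error
\(O(\ell\gamma_2^\ell)\,\|u\|\,\|v\|\,\varepsilon+O(\varepsilon^2)\).
\end{theorem}
\begin{proof}
Put \(M=\lceil2^{\mu\ell}\rceil\). Lemma~\ref{lem:segments} and
Proposition~\ref{prop:cover} give
\[
Q(\ell,M)\ge M\bigl(N(\ell,2M)-1\bigr)
\ge M\bigl(2^{\ell\rho(\mu+2/\ell)}-1\bigr).
\]
Since \(\rho\) is continuous at \(\mu\) and \(\rho(\mu)\ge\log d-\mu>0\), the
lower bound follows.

For the upper bound, choose \(\mu'<\mu\) close to \(\mu\), and then a large
constant \(k\). By Proposition~\ref{prop:cover}, we can partition \([r]^k\)
into blocks \(S_1,\dots,S_B\) whose three ranks are at most \(m=2^{k\mu'}\),
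with
\[
Bm\le2^{k(\mu+\rho(\mu)+\eta/2)} .
\]
Let the rows of \(\Phi_b\) be an orthonormal basis of the span of the \(L_I\),
\(I\in S_b\). Stack these matrices to form \(\Phi\). Then
\(L^{\otimes k}=L'\Phi\), where \(L'\) is block diagonal and
\(\|L'_I\|=\|L_I\|\). Define \(\Psi,R'\) and \(\Xi,P'\) in the same way.

Write \(\ell=kt+j\) with \(0\le j<k\). We perform \(j\) levels of the usual
recursion, which affects only the constants below. We then run the factored
algorithm with \(t\) levels, applying \(L'\), \(R'\) and \((P')\tp\) block by
block.

\emph{Communication.} The matrices \(\Phi,\Psi,\Xi\) have at most \(Bm\) rows,
and no more columns than rows. The changes of basis therefore take
\(O(t(Bm)^t)\) operations, and as many transfers. The recursion between them
splits into \(B^t\) independent problems, one for each sequence of \(t\)
blocks. Each problem has at most \(2m^t\) inputs and \(m^t\) outputs. Evaluated
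depth first, it needs \(O(tm^t)\) words, which is less than \(M\) for large
\(\ell\). We read its inputs, solve it in fast memory and write its outputs.
The total cost is \(O(t(Bm)^t)\), as required.

\emph{Operations.} The rank of a block is at most its size, so
\(\Phi,\Psi,\Xi\) have at most \(r^k\) rows. Each of the \(6t\) stages thus
takes \(O(r^{kt})\) operations.

\emph{Error.} Use the groups \(\Phi_b\) in Theorem~\ref{thm:error}. We have
\(\|\Phi_b\|=1\) and
\(\st{\tau_b}\le\sum_{I\in S_b}\|L_I\|\|R_I\|\|P_I\|\). Hence
\(\gamma_\Phi\le\gamma_2^k\), and likewise for \(\Psi\) and \(\Xi\). The
\(k\)-fold scheme has growth factor \(\gamma_2^k\), so \(\Gamma=\gamma_2^k\).
\end{proof}

The function \(\rho\) is constant on isotropy orbits. One may therefore first
minimize \(\gamma_2\) as in~\cite{DPS} and then apply Theorem~\ref{thm:main},
with no loss in either exponent.

\subsection{When the usual recursion is optimal}
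Suppose that all three matrices have \(d\ge2\) columns, as for square matrix
multiplication, and put \(\sigma=\log r/\log d\). The usual depth-first
recursion costs \(O(r^\ell M^{1-\sigma})\). In the notation of
Theorem~\ref{thm:main}, this bound corresponds to the value
\(\log r-\sigma\mu\) in place of \(\rho(\mu)\).

\begin{corollary}\label{cor:criterion}
If there are \(w_L,w_R,w_P\ge0\) with sum \(\sigma\) such that
\begin{equation}\label{eq:criterion}
H(p)\le w_LH_L(p)+w_RH_R(p)+w_PH_P(p)
\end{equation}
for every probability vector \(p\) on \([r]\), then
\(\rho(\mu)=\log r-\sigma\mu\) for all \(0<\mu<\log d\). Otherwise
\(\rho(\mu)<\log r-\sigma\mu\) for all such \(\mu\).
\end{corollary}
\begin{proof}
We have \(\rho(0)\le\log r\) and \(\rho(\log d)=0\). Convexity gives
\(\rho(\mu)\le\log r-\sigma\mu\), with equality either at every interior point
or at none. If~\eqref{eq:criterion} holds, the uniform \(q\) in
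Definition~\ref{def:rho} gives equality.

Suppose that no such weights exist. By the separation theorem, the convex hull
of the vectors \((H(p)-\sigma H_X(p))_{X=L,R,P}\) meets the open positive
orthant. So there are a random \(\mathbf p\) and \(\mu_0>0\) with
\(\EE H_X(\mathbf p)\le\mu_0\) for all \(X\) and
\(\EE H(\mathbf p)>\sigma\mu_0\). Let \(0<\eta\le1/(2r)\). If all
\(q_i\ge1/(2r)\), we can use \(\mathbf p\) with probability \(\eta\) and reach
the mean \(q\) with point masses. This gives
\(\rho_q(\eta\mu_0)\le\log r-\eta\,\EE H(\mathbf p)\). For the other \(q\), the
bound \(\rho_q\le H(q)\) is below \(\log r\) by a fixed amount. For small
\(\eta\), we conclude that \(\rho(\eta\mu_0)<\log r-\sigma\eta\mu_0\).
\end{proof}

\begin{example}
Multiply \(3\times3\) matrices with \(26\) products, using Strassen's scheme
for the leading \(2\times2\) blocks and the classical formula for the rest. In
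each of the three matrices, \(11\) rows span four dimensions, and the other
\(15\) form five triples of equal rows. Give weight \(11/104\) to the former
and \(3/26\) to the latter, so that \(\|x\|_X\le1\). For the uniform \(p\),
this bounds \(H_X(p)\) by the entropy of a nonuniform distribution on nine
points. Hence \(\sigma H_X(p)<\sigma\log9=H(p)\) for all three matrices,
and~\eqref{eq:criterion} fails. For \(M=n^a\) with \(0<a<2\) fixed, local bases
therefore improve the bound \((n/\sqrt M)^{\log_326}M\) by a power of \(n\).
\end{example}

\section{Conclusion and future work}
When each product is formed once, the communication exponent of a recursive
scheme depends only on the linear dependencies in its three matrices. It can be
approached while preserving the growth factor. For Strassen's orbit, the usual
recursion is optimal up to a constant factor among all arithmetic programs that
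form its products.

Our lower bounds concern programs that form the products of a given scheme.
They are not lower bounds for matrix multiplication itself. For a general
scheme we determine only the exponent, and Theorem~\ref{thm:main} does not
allow a product to be formed several times. Its lower bound extends to
arbitrary arithmetic programs if the constraint on \(H_P\) is dropped from
Definition~\ref{def:rho} and the resulting value is positive, but we do not
know the exact exponent in that model. It also remains to
decide~\eqref{eq:criterion} for larger schemes, such as the one with \(48\)
products in~\cite{DPS48}, and to find out whether local bases help at practical
sizes.

\end{document}
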